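\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The limits of the PDE approach for open-loop equilibriums:\\
a sharp dichotomy in a scalar model with convex terminal cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alia's PDE approach gives a sufficient condition for open-loop equilibriums in
time-inconsistent stochastic control, under standing assumptions that ask no
differentiability of the terminal cost. Necessity and uniqueness were left
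open. We show that both fail under these assumptions, and we determine exactly
when uniqueness holds in the model $dX=u\,dW$, $u\in[\alpha,\beta]$,
$0<\alpha<\beta$. The terminal cost $\Phi$ is convex with at most quadratic
growth. The running cost is independent of the state and has a positive
derivative in the current control. Either the equilibrium is unique, or
equilibriums are dense among all admissible controls. The first case occurs if
and only if the largest attainable mean of $\Phi''(X(T))$, suitably regularized,
is finite on some horizon. For $\Phi(x)=|x|^q$, $1\le q\le2$, this means
$q>2-\gamma$, where $\gamma\in(0,1)$ is the anomalous exponent of Barenblatt's
equation. If $\Phi$ has a kink, every uniformly continuous feedback is a uniform
limit of continuous equilibrium strategies, and Dini continuity is the sharp
condition on strategies that restores uniqueness. Density also occurs for some
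convex Lipschitz costs of class $C^\infty$.
\end{abstract}

\textbf{Key words}: Time-inconsistency, open-loop equilibrium control, spike
variation, necessary condition, Barenblatt equation, anomalous exponent.

\section{Introduction}

When a cost functional depends on the time at which it is evaluated, a plan that
is optimal today may be abandoned tomorrow. Since Strotz \cite{Strotz}, the usual
response has been to look for an equilibrium, that is, a plan which the
controller cannot improve by deviating during a very short period. In the
closed-loop formulation, later decisions react to the deviation; see Bj\"ork et
al.\ \cite{BKM}. For uniformly elliptic problems with smooth data and a regular
minimizer, L\"u et al.\ \cite{LMW1} recently proved global well-posedness of the
corresponding equilibrium HJB equation. In \cite{LMW2} they gave examples of
nonexistence and nonuniqueness outside that setting.

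In the open-loop formulation of Hu et al.\ \cite{HJZ1}, the later control
\emph{process} is kept fixed. A necessary and sufficient condition was obtained
in \cite{HJZ2} for linear-quadratic problems, together with uniqueness in the
scalar case. For nonlinear problems, characterizations in the style of Peng's
maximum principle \cite{Peng} were given by Djehiche and Huang \cite{DH}, Yan and
Yong \cite{YY} and Hamaguchi \cite{Ham}. These results use costs that are twice
differentiable in the state, with bounds on the second derivatives.

Alia \cite{Alia} proposed a different method, based on equations in two copies of
the state. His standing assumptions on the running and terminal costs are
continuity and quadratic growth, and he counts the absence of differentiability
assumptions among the advantages of the method \cite[Remark 4.5]{Alia}. His
verification theorem \cite[Theorem 4.3]{Alia} applies to continuous strategies
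for which the equations have classical solutions satisfying a growth bound. In
\cite[Section 7]{Alia} he asks for a necessary condition and for uniqueness, and
whether the continuity and growth assumptions can be weakened.

In this paper we show how far necessity and uniqueness can go. We use a simple
model in which the volatility is controlled and uniformly elliptic:
\[
dX=u\,dW,\quad u\in[\alpha,\beta],\qquad
\mathbf J=\E_t\Big[\int_t^Tf(t,s,u(s))\,ds+\lambda(t)\Phi(X(T))\Big].
\]
Here $0<\alpha<\beta$, the functions $f$, $f_u$ and $\lambda>0$ are continuous,
and $\Phi$ is convex with at most quadratic growth. For this summary assume also
that $f_u(t,t,u)>0$. Then $u\equiv\alpha$ is an equilibrium, and we prove the
following.

\begin{enumerate}
\item Let $\Gamma(s,x)$ be the supremum of $\E[\Phi''(X(T))]$ over the controls
starting from $(s,x)$, regularized as in \eqref{Gamma}. If $\Gamma$ is finite at
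one point, then $u\equiv\alpha$ is the only equilibrium control. Otherwise
equilibrium controls are dense among all admissible controls
(Theorem \ref{main}).

\item For $\Phi(x)=|x|^q$, $1\le q\le2$, uniqueness holds if and only if
$q>2-\gamma$. The number $\gamma\in(0,1)$ depends only on $\beta/\alpha$ and is
the anomalous exponent of Barenblatt's equation (Theorem \ref{power}).

\item Suppose that $\Phi$ has a kink, as $|x|$ and $(K-x)^+$ do, and consider
continuous strategies with a given concave modulus of continuity in the state. If
the modulus is Dini, only one of them is an equilibrium. If it is not, the
equilibriums among them approximate every uniformly continuous feedback uniformly
(Theorem \ref{kink}).

\item The bound $\Phi''(x)\le Ce^{Cx^2}$ implies uniqueness. The exponent $2$
cannot be increased, even for Lipschitz costs of class $C^\infty$. Nor is it
enough that $\Phi''$ be periodic and locally in every $L^p$, $p<\infty$
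(Theorem \ref{smooth}).
\end{enumerate}

The model satisfies the standing assumptions of \cite{Alia}, so the density
statements limit any theory at that level of generality. The uniqueness
statements are proved for this model only. The density statements need no sign
condition on $f_u$, and they include time-consistent problems.

The mechanism is simple to describe. An open-loop spike of length $\eps$ displaces
the terminal state by an amount of order $\sqrt\eps$, which is never corrected.
If the control concentrates $X(T)$ where $\Phi$ is strongly curved, the
displacement costs much more than $\eps$, and no gain in running cost can pay for
it. The concentration can be produced in an arbitrarily short final period, and
it then sustains whatever was done before.

It is well known that uniformly elliptic martingales can concentrate at a fixed
time. Il'in \cite{Ilin} found an unbounded fundamental solution for a continuous
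coefficient, and Fabes and Kenig \cite{FK} found a singular one. The optimal rate
of concentration is governed by the self-similar solutions of Kamin et al.\
\cite{KPV} and Armstrong and Trokhimtchouk \cite{AT}; see also Armstrong and
Zeitouni \cite{AZ}. We use these solutions, and two constructions in Section
\ref{examples} are in the spirit of \cite{Ilin,FK}. To our knowledge, the link
with open-loop equilibriums, the dichotomy and the resulting thresholds are new.

Section \ref{prelim} recalls what we need about Barenblatt's equation, and Section
\ref{formulation} states the problem. The dichotomy is proved in Section
\ref{dichotomy}. Section \ref{pde} treats feedback strategies and compares our
results with those of \cite{Alia}. Section \ref{examples} contains the three sharp
thresholds.

\section{Preliminaries}\label{prelim}

\subsection{Notations}

We work on the canonical space of a one-dimensional Brownian motion $W$, with its
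augmented filtration $(\F_t)$, and write $\E_t=\E[\,\cdot\,|\F_t]$. We fix $T>0$
and $U=[\alpha,\beta]$ with $0<\alpha<\beta$. The set of $U$-valued predictable
processes on $[t,T]$ is $\mathcal U[t,T]$. Controls that agree
$ds\otimes d\PP$-a.e.\ are identified. The centered Gaussian density of variance
$a$ is $N_a$. The letters $c,C$ denote positive constants that may change from
line to line.

A \emph{step control} on a grid $r_0<\dots<r_m$ is a control whose value on each
$(r_i,r_{i+1}]$ is a Borel function of the increments $W(r_k)-W(r_{k-1})$,
$k\le i$. Step controls are dense in $L^2$, hence by boundedness in $L^4$, among
the controls on $[r_0,r_m]$ that are adapted to the increments of $W$ after $r_0$.

\subsection{Barenblatt's equation}

We use two known facts about the equation
\begin{equation}\label{Bar}
w_r=\tfrac12\max_{u\in U}\big(u^2w_{xx}\big),\qquad (r,x)\in(0,\infty)\times\R.
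\end{equation}

\begin{enumerate}
\item[\textbf{(F1)}] If $g$ is smooth and all its derivatives have polynomial
growth, then $V(r,x)=\sup_u\E\,g(x+\int_0^ru\,dW)$ is continuous, belongs to
$W^{1,2}_{p,\mathrm{loc}}$ for all $p<\infty$, and solves \eqref{Bar} a.e.\
\cite[Chapter 4]{Krylov}. Any solution in this class solves a linear equation
$V_r=aV_{xx}$ with measurable $a\in[\alpha^2/2,\beta^2/2]$. If it is nonnegative,
the Harnack inequality of Krylov and Safonov \cite{KS} therefore gives
$\sup_KV\le CV(r_0,y)$ for every compact $K\subset(0,r_0)\times\R$, where $C$
depends only on $K,r_0,y,\alpha,\beta$.

\item[\textbf{(F2)}] There are a unique number $\gamma=\gamma(\beta/\alpha)$ and,
up to a positive factor, a unique classical solution $w$ of \eqref{Bar} such that
\[
w(r,x)=r^{-\gamma/2}w(1,x/\sqrt r),\qquad ce^{-Cx^2}\le w(1,x)\le Ce^{-cx^2}.
\]
It is even in $x$, and $\alpha^2/\beta^2\le\gamma<1$. See \cite{KPV} and
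\cite[Theorem 1.1 and Section 3]{AT}.
\end{enumerate}

From now on $w$ and $\gamma$ are as in (F2). At $r=1$, equation \eqref{Bar} reads
$\max_u(u^2w_{xx})=-xw_x-\gamma w$. Since $p\mapsto\max_u(u^2p)$ is bi-Lipschitz,
$w_{xx}$ is locally Lipschitz on $(0,\infty)\times\R$. So is the $U$-valued function
\[
\varphi^*(r,x):=\alpha+(\beta-\alpha)\min\big\{1,\,(w_{xx}/w)^+(r,x)\big\}.
\]

\begin{lemma}\label{barrier}
\textbf{(i)} For $u\in\mathcal U[s,T]$ and $r>0$, we have
$\E\,w(r,x+\int_s^Tu\,dW)\le w(r+T-s,x)$.

\textbf{(ii)} Let $0\le s_0<S\le T$ and $dX(s)=\varphi^*(S-s,X(s))\,dW(s)$ on
$[s_0,S)$. Then, for $0<r\le S-s_0$,
\[
\E\,w(r,X(S-r))\ge e^{-\beta^2T/2}\,\E\,w(S-s_0,X(s_0)).
\]
\end{lemma}

\begin{proof}
Part (i) follows from It\^o's formula, since $w$ is bounded on
$[r,\infty)\times\R$. For (ii), note that $(\varphi^*)^2w_{xx}=\max_u(u^2w_{xx})$
unless $0<w_{xx}<w$. In that case the two differ by at most $\beta^2w$. Hence
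$e^{\beta^2s/2}w(S-s,X(s))$ is a bounded submartingale on $[s_0,S-r]$.
\end{proof}

\section{Formulation of the problem}\label{formulation}

For $(t,y)\in[0,T]\times\R$ and $u\in\mathcal U[t,T]$, let
\begin{equation}\label{model}
X(s)=y+\int_t^su\,dW,\qquad
\mathbf J(t,y;u)=\E_t\Big[\int_t^Tf(t,s,u(s))\,ds+\lambda(t)\Phi(X(T))\Big].
\end{equation}
The first two assumptions below are always in force. The third is used only where
it is mentioned.

\begin{enumerate}
\item[\textbf{(H1)}] The functions $f$ and $f_u$ are continuous on
$[0,T]^2\times U$, and $\lambda:[0,T]\to(0,\infty)$ is continuous.
\item[\textbf{(H2)}] The function $\Phi:\R\to\R$ is convex and
$|\Phi(x)|\le C(1+x^2)$.
\item[\textbf{(H3)}] $f_u(t,t,u)>0$ for all $(t,u)\in[0,T]\times U$.
\end{enumerate}

This is Problem (N) of \cite{Alia} in dimension one, without drift or jumps and
with $G=0$. General discounting corresponds to $f(t,s,u)=D(s-t)k(u)$ and
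$\lambda(t)=D(T-t)$.

\begin{definition}\label{defeq}
Let $\hat u\in\mathcal U[0,T]$ and $\hat X=x_0+\int_0^\cdot\hat u\,dW$. For
$t\in[0,T)$ and an $\F_t$-measurable $U$-valued $v$, let $u^\eps$ equal $v$ on
$(t,t+\eps]$ and $\hat u$ elsewhere, and put
\[
\mathbf D^\eps:=\mathbf J(t,\hat X(t);u^\eps)-\mathbf J(t,\hat X(t);\hat u).
\]
We call $\hat u$ an (open-loop) \emph{equilibrium control} if
$\liminf_{\eps\downarrow0}\mathbf D^\eps/\eps\ge0$ a.s.\ for all such $t$ and $v$.

A \emph{strategy} is a Borel map $\varphi:[0,T]\times\R\to U$ such that
$dX=\varphi(\cdot,X)\,dW$ has a unique strong solution $X^{s,z}$ from every
initial pair $(s,z)$. It is an \emph{equilibrium strategy} if
$\varphi(\cdot,X^{0,x_0})$ is an equilibrium control for every $x_0$.
\end{definition}

These are the notions used in \cite{Alia}. Since $\mathbf D^\eps$ is defined only
up to a null set, we read the inequality along each sequence $\eps\downarrow0$.
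This is the weakest reading. The equilibriums that we construct also satisfy it
as a full limit, when $\E_t$ is computed by integrating out the increments of $W$
after $t$.

Let $\Phi'$ be the right derivative of $\Phi$, which has linear growth. Put
\[
R(x,h):=\Phi(x+h)-\Phi(x)-h\Phi'(x)\ge0,\qquad
g_\delta:=(\Phi*N_{\alpha^2\delta})''\ge0 .
\]
Each $g_\delta$ is smooth and has at most linear growth, as do its derivatives. By
Taylor's formula,
\begin{equation}\label{Taylor}
\E\,R(x+\alpha W(\delta),h)=h^2\int_0^1(1-r)\,g_\delta(x+rh)\,dr .
\end{equation}
For $s<T$ and $0<\delta\le T-s$, define
\begin{equation}\label{Gamma}
\Gamma_\delta(s,x):=\sup_{u\in\mathcal U[s,T]}
\E\,g_\delta\Big(x+\int_s^{T-\delta}u\,dW\Big),\qquad
\Gamma(s,x):=\sup_{\delta}\Gamma_\delta(s,x)\in[0,\infty].
\end{equation}
When $\Phi''$ is a function, $\Gamma_\delta$ is the supremum of $\E[\Phi''(X(T))]$
over the controls that equal $\alpha$ after $T-\delta$. Because
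$g_{\delta+\delta'}=g_\delta*N_{\alpha^2\delta'}$, the quantity $\Gamma_\delta$
increases as $\delta$ decreases. By conditioning on $\F_s$, it suffices in
\eqref{Gamma} to use controls adapted to the increments of $W$ after $s$.

\begin{definition}
The cost $\Phi$ is \emph{tame} if $\Gamma(\tau,y)<\infty$ for some
$(\tau,y)\in[0,T)\times\R$. Otherwise it is \emph{wild}.
\end{definition}

\begin{lemma}\label{upper}
Suppose that $\Gamma(\tau,y)<\infty$, and let $K\subset(\tau,T)\times\R$ be
compact. Then there is $C$ such that
\[
\E\,R\Big(x+\int_s^Tu\,dW,\,h\Big)\le Ch^2\qquad
\text{for all }(s,x)\in K,\ |h|\le1,\ u\in\mathcal U[s,T].
\]
\end{lemma}

\begin{proof}
Let $K'=\{(s,x+h):(s,x)\in K,\ |h|\le1\}$, and choose $\delta_0>0$ with
$K'\subset(\tau,T-\delta_0)\times\R$. For $\delta<\delta_0$, the function
$(r,x)\mapsto\Gamma_\delta(T-\delta_0-r,x)$ is a time translate of the value
function in (F1) with $g=g_\delta$. Hence
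$\sup_{K'}\Gamma_\delta\le C\,\Gamma(\tau,y)=:M$, uniformly in $\delta$.

Put $\psi(h)=\E\,\Phi(x+h+\int_s^Tu\,dW)$. Define $\psi_\delta$ in the same way,
with $u$ replaced by $\alpha$ after $T-\delta$. Then $\psi_\delta''\le M$ on
$[-1,1]$ and $\psi_\delta\to\psi$ pointwise. So $Mh^2/2-\psi(h)$ is convex on
$[-1,1]$, which gives $\psi(h)-\psi(0)-h\psi'(0+)\le Mh^2/2$. Finally,
$\psi'(0+)=\E\,\Phi'(x+\int_s^Tu\,dW)$ by dominated convergence.
\end{proof}

\section{Spike variations and Dichotomy Theorem}\label{dichotomy}

We first compute the effect of a spike. Given $\hat u$, let $Z$ be the square
integrable predictable process such that
\[
\Phi'(\hat X(T))=\E\,\Phi'(\hat X(T))+\int_0^TZ\,dW .
\]
The control $u^\eps$ displaces the terminal state by
$\Delta:=\int_t^{t+\eps}(v-\hat u)\,dW$. Therefore
\begin{equation}\label{split}
\mathbf D^\eps=\E_t\int_t^{t+\eps}\big(f(t,s,v)-f(t,s,\hat u(s))\big)ds
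+\lambda(t)\E_t\big[\Phi'(\hat X(T))\Delta\big]
+\lambda(t)\E_t\big[R(\hat X(T),\Delta)\big],
\end{equation}
and
\begin{equation}\label{first}
\E_t\big[\Phi'(\hat X(T))\Delta\big]=\E_t\int_t^{t+\eps}Z(s)(v-\hat u(s))\,ds .
\end{equation}
The expected necessary condition on a time interval $I$ is
\begin{equation}\label{FOC}
\big(f_u(t,t,\hat u(t))+\lambda(t)Z(t)\big)(v-\hat u(t))\ge0
\quad\text{for all }v\in U,\ \text{a.s., for a.e. }t\in I.
\end{equation}
It holds as soon as the last term of \eqref{split} is at most quadratic in $\Delta$.

\begin{proposition}\label{nec}
Let $\hat u$ be an equilibrium control and $I\subset(0,T)$ an open interval.
Suppose that for every compact $I'\subset I$ and every $L>0$ there is $C$ such that
\begin{equation}\label{B}
\E_s\big[R(\hat X(T),h)\big]\le Ch^2\quad\text{on }\{|\hat X(s)|\le L,\ |h|\le1\},
\end{equation}
for all $s\in I'$ and all $\F_s$-measurable $h$. Then \eqref{FOC} holds on $I$.
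\end{proposition}

\begin{proof}
By Lebesgue's differentiation theorem in $L^2(\Omega)$, almost every $t\in I$
satisfies
\[
\frac1\eps\int_t^{t+\eps}\E\big[|Z(s)-Z(t)|^2+|\hat u(s)-\hat u(t)|^2\big]ds\to0 .
\]
Fix such a $t$, a constant $v\in U$ and $L>1$. The event
$B_\eps=\{|\Delta|>1\}\cup\{|\hat X(t+\eps)-\hat X(t)|>1\}$ has probability
$O(\eps^4)$, and $R(\hat X(T),\Delta)$ is bounded in $L^2$. So $B_\eps$
contributes $O(\eps^2)$, in $L^1$, to the last term of \eqref{split}. On
$\{|\hat X(t)|\le L-1\}\setminus B_\eps$ we apply \eqref{B} with $s=t+\eps$ and
$h=\Delta$.

It follows that, on $\{|\hat X(t)|\le L-1\}$, the quotient $\mathbf D^\eps/\eps$
is bounded above by a random variable that converges in $L^1$ to
\[
f(t,t,v)-f(t,t,\hat u(t))+\lambda(t)Z(t)(v-\hat u(t))+C\lambda(t)(v-\hat u(t))^2 .
\]
Passing to an a.s.\ convergent sequence, we see that this expression is a.s.\
nonnegative on that event. The constant $C$ does not depend on $v$, so by
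continuity this holds for all $v\in U$ at once. Replace $v$ by
$\hat u(t)+r(v-\hat u(t))$, divide by $r$ and let $r\downarrow0$. Then let
$L\to\infty$.
\end{proof}

\begin{lemma}\label{uniq}
\textbf{(i)} Under (H3), the constant $\alpha$ is an equilibrium control, and any
control that satisfies \eqref{FOC} on $(\tau,T)$ equals $\alpha$ on $(\tau,T)$.

\textbf{(ii)} If each $f(t,t,\cdot)$ is strictly convex, then for given $x_0$ at
most one control satisfies \eqref{FOC} on $(0,T)$.
\end{lemma}

\begin{proof}
Let $\bar u$ be a second control from $x_0$, with associated processes $\bar X$
and $\bar Z$. Since $\Phi'$ is nondecreasing,
\begin{equation}\label{mono}
\E\int_0^T(Z-\bar Z)(\hat u-\bar u)\,ds
=\E\big[(\Phi'(\hat X(T))-\Phi'(\bar X(T)))(\hat X(T)-\bar X(T))\big]\ge0 .
\end{equation}

(i) If $\bar u=\alpha$ after $\tau$, then $\bar Z(s)=\alpha g_{T-s}(\bar X(s))\ge0$
for $s>\tau$. In particular, for the constant control $\alpha$ all three terms of
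\eqref{split} are nonnegative when $\eps$ is small, so it is an equilibrium. Now
let $\hat u$ satisfy \eqref{FOC} on $(\tau,T)$. Take $\bar u=\hat u$ before $\tau$
and $\bar u=\alpha$ afterwards. By \eqref{FOC} with $v=\alpha$ and by \eqref{mono},
\[
\E\int_\tau^T\frac{f_u(s,s,\hat u)}{\lambda(s)}(\hat u-\alpha)\,ds
\le-\E\int_\tau^TZ(\hat u-\alpha)\,ds\le-\E\int_\tau^T\bar Z(\hat u-\alpha)\,ds\le0 .
\]
Hence $\hat u=\alpha$ on $(\tau,T)$.

(ii) Suppose that both controls satisfy \eqref{FOC}, and test each inequality with
the other control. Adding the two and using \eqref{mono}, we get
$\E\int_0^T\lambda^{-1}(f_u(s,s,\hat u)-f_u(s,s,\bar u))(\hat u-\bar u)\,ds\le0$.
So $\hat u=\bar u$.
\end{proof}

\subsection{Dichotomy Theorem}

\begin{theorem}[Dichotomy Theorem]\label{main}
Let (H1)--(H2) hold and fix $x_0\in\R$.

\textbf{(a)} Suppose that $\Phi$ is tame, with $\Gamma(\tau,y)<\infty$. Then every
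equilibrium control satisfies \eqref{FOC} on $(\tau,T)$. If (H3) holds, the
constant $\alpha$ is the only equilibrium control. If instead $\tau=0$ and each
$f(t,t,\cdot)$ is strictly convex, there is at most one equilibrium control.

\textbf{(b)} Suppose that $\Phi$ is wild. Then the equilibrium controls are dense
in $\mathcal U[0,T]$ for the norm of $L^4([0,T]\times\Omega)$. In fact there is a
dense set of controls that are equilibriums for all $f$ and $\lambda$
satisfying (H1).
\end{theorem}

\begin{proof}
(a) Conditioning on $\F_s$ and applying Lemma \ref{upper} gives \eqref{B} on
$(\tau,T)$. Proposition \ref{nec} then gives \eqref{FOC} there, and the last
assertion follows from Lemma \ref{uniq}(ii).

Under (H3), Lemma \ref{uniq}(i) shows that an equilibrium $\hat u$ equals $\alpha$
after $\tau$. By \eqref{Taylor} with $\delta=T-\tau$ and the linear growth of
$g_\delta$, condition \eqref{B} then holds on $(0,\tau)$ as well. So \eqref{FOC}
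holds on $(0,T)$, and Lemma \ref{uniq}(i) gives $\hat u\equiv\alpha$.

(b) Let $0<t_1<T$ and let $u^0$ be a step control on $[0,t_1]$. It suffices to
extend $u^0$ to an equilibrium control, because $t_1$ may be arbitrarily close
to $T$.

\emph{Step 1: concentrating controls.} We construct times $t_j\uparrow T$, numbers
$\eta_j>0$, a finite grid of each interval $[t_j,t_{j+1}]$, and step controls
$u^{j,x}$ on this grid, depending in a Borel way on $x\in\R$, such that
\begin{equation}\label{episode}
\E\,g_{T-t_{j+1}}\Big(x+h+\int_{t_j}^{t_{j+1}}u^{j,x}\,dW\Big)\ge4^j
\qquad\text{for }|x|\le j,\ |h|\le\eta_j .
\end{equation}
Suppose that $t_j$ is given and $|x|\le j$. Since $\Gamma(t_j,x)=\infty$, there are
$\delta$ and $u$ with $\E\,g_\delta(x+\int_{t_j}^{T-\delta}u\,dW)>4^j$. This
expectation is continuous in $(x,u)\in\R\times L^2$. So we may take $u$ to be a
step control, and the inequality persists for initial points within some distance
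$2\eta(x)>0$ of $x$.

Cover $[-j,j]$ by finitely many intervals $(x-\eta(x),x+\eta(x))$, and let $\eta_j$
be the smallest of their radii. Choose $t_{j+1}\in((t_j+T)/2,T)$ later than the
finitely many times $T-\delta$ involved. Extend each of the corresponding controls
by $\alpha$ up to $t_{j+1}$. This does not change the expectations, since
$g_{\delta+\delta'}=g_\delta*N_{\alpha^2\delta'}$. Pass to a common grid. Let
$u^{j,x}$ be the control attached to the first interval that contains $x$, and put
$u^{j,x}=\alpha$ for $|x|>j$. This gives \eqref{episode}.

\emph{Step 2: the control.} Let $\Pi$ be the union of all the grids, including
that of $u^0$. It accumulates only at $T$. Put
$\mathcal G=\sigma(W(r):r\in\Pi\cup\{T\})$. Let $t_j^-$ be the predecessor of $t_j$
in $\Pi$, let $m_j=(t_j^-+t_j)/2$, and put
\[
\zeta_j=2W(m_j)-W(t_j^-)-W(t_j).
\]
For $j\ge2$, the Gaussian variables $(\zeta_i)_{i\ge j}$ are independent of one
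another and of $\mathcal G\vee\F_{t_{j-1}}$. Choose events
$C_j\in\sigma(\zeta_j)\subset\F_{t_j}$ with $\PP(C_j)=2^{-j-1}$. Let $\hat u=u^0$ on
$[0,t_1]$, and define successively, on $(t_j,t_{j+1}]$,
\[
\hat u=u^{j,\hat X(t_j)}\ \text{ on }C_j,\qquad \hat u=\alpha\ \text{ outside }C_j .
\]

\emph{Step 3: the first two terms of \eqref{split}.} Fix $t$ and $v$. Let $r$ be
the first point of $\Pi\cup\{m_j:j\ge1\}$ strictly after $t$, and let $\eps<r-t$.
On $(t,t+\eps]$ the control equals an $\F_t$-measurable variable $\hat u(t+)$. Thus
\[
\Delta=d\cdot(W(t+\eps)-W(t)),\qquad d:=v-\hat u(t+),
\]
and $\mathbf D^\eps=0$ on $\{d=0\}$. The first term of \eqref{split} is $O(\eps)$.
The variable $\hat X(T)$ is measurable with respect to
$\F_t\vee\sigma(W(s):s\ge r)$. The formula for the mean of a Brownian bridge
therefore gives
\[
\E_t\big[\Phi'(\hat X(T))\Delta\big]
=\frac{\eps\,d}{r-t}\,\E_t\big[\Phi'(\hat X(T))(W(r)-W(t))\big],
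\]
which is $\eps$ times a fixed finite random variable.

\emph{Step 4: the last term.} Let $j\ge2$ with $t+\eps\le t_{j-1}$, and put
$A_j=C_j\setminus\bigcup_{i>j}C_i$. Then $\PP(A_j)\ge2^{-j-2}$. On $A_j$ the
terminal state equals
\[
\Xi_j:=\hat X(t_j)+\int_{t_j}^{t_{j+1}}u^{j,\hat X(t_j)}\,dW
+\alpha\big(W(T)-W(t_{j+1})\big).
\]
The pair $(\Xi_j,\Delta)$ is measurable with respect to
$\mathcal G\vee\F_{t_{j-1}}$, and $A_j$ is independent of this $\sigma$-field.
Using $R\ge0$, and then \eqref{Taylor} and \eqref{episode} conditionally on
$\F_{t_j}$, we obtain
\[
\E_t\big[R(\hat X(T),\Delta)\big]\ge\PP(A_j)\,\E_t\big[R(\Xi_j,\Delta)\big]
\ge2^{j-3}\,\E_t\big[\Delta^2\mathbf 1_{\{|\hat X(t_j)|\le j,\ |\Delta|\le\eta_j\}}\big].
\]
Now $\E_t\Delta^2=d^2\eps$ and $\E_t\Delta^4=3d^4\eps^2$. Moreover
$\PP(|\hat X(t_j)|>j\,|\,\F_t)\le(\hat X(t)^2+\beta^2T)/j^2$, and
$\PP(|\Delta|>\eta_j\,|\,\F_t)\to0$ as $\eps\downarrow0$. By the Cauchy--Schwarz
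inequality,
\[
\liminf_{\eps\downarrow0}\frac1\eps\E_t\big[R(\hat X(T),\Delta)\big]
\ge2^{j-3}d^2\Big(1-\frac{\sqrt{3(\hat X(t)^2+\beta^2T)}}{j}\Big).
\]
Letting $j\to\infty$, we conclude that $\mathbf D^\eps/\eps\to+\infty$ on
$\{d\ne0\}$. So $\hat u$ is an equilibrium control. Its construction used neither
$f$ nor $\lambda$.
\end{proof}

\begin{remark}
Under (H3), or under strict convexity, at most one control satisfies \eqref{FOC}
on $(0,T)$. For wild costs this condition is therefore far from necessary. More
generally, by (b), no closed proper subset of $\mathcal U[0,T]$ contains all the
equilibrium controls.
\end{remark}

\begin{remark}
For the controls built in (b), every spike that changes the control has
$\mathbf D^\eps/\eps\to+\infty$. So they do not owe their existence to a tie in the
limit of Definition \ref{defeq}. Yet their costs at time $0$ come arbitrarily close
to the cost of any admissible control, however poor.
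\end{remark}

\section{Connection with the PDEs-approach}\label{pde}

For the model \eqref{model} and a strategy $\varphi$, the equation of \cite{Alia} is
\begin{equation}\label{IPDE}
\theta^t_s+\tfrac12\varphi(s,z)^2\big(\theta^t_{xx}+2\theta^t_{xz}+\theta^t_{zz}\big)
+f(t,s,\varphi(s,z))=0,\qquad\theta^t(T,x,z)=\lambda(t)\Phi(x).
\end{equation}
The sufficient condition given there asks that $\varphi(t,z)$ minimize
\begin{equation}\label{H}
v\mapsto f(t,t,v)+\tfrac12\theta^t_{xx}(t,z,z)v^2+\theta^t_{xz}(t,z,z)\varphi(t,z)v
\end{equation}
over $U$. Call a solution of \eqref{IPDE} \emph{classical} if it is continuous, has
polynomial growth, and is of class $C^{1,2,2}$ for $s<T$. This is less than
\cite{Alia} requires. By It\^o's formula, a classical solution must be
\begin{equation}\label{rep}
\theta^t(s,x,z)=\E\Big[\int_s^Tf\big(t,r,\varphi(r,X^{s,z}(r))\big)dr
+\lambda(t)\Phi\big(x-z+X^{s,z}(T)\big)\Big].
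\end{equation}

Call a Borel map $\varphi:[0,T]\times\R\to U$ \emph{regular} if it is locally
Lipschitz on $[0,T)\times\R$. Being bounded, such a map is a strategy. For any
strategy we put
\[
p(s,z):=\E\,\Phi'(X^{s,z}(T)),\qquad b(s,z,h):=\E\,R(X^{s,z}(T),h).
\]
The next result is a verification theorem that applies when $\theta^t_{xx}$ is
infinite on the diagonal $x=z$.

\begin{proposition}\label{crit}
Let $\varphi$ be regular, and suppose that
\begin{equation}\label{infinite}
b(s,z,h)/h^2\to\infty\quad\text{as }h\to0,\ \text{uniformly on compact subsets of }
[0,T)\times\R .
\end{equation}
Then $\varphi$ is an equilibrium strategy for all $f$ and $\lambda$ satisfying (H1).
Moreover $\Phi$ is wild, and \eqref{IPDE} has no classical solution for this
$\varphi$ and any $t<T$.
\end{proposition}

\begin{proof}
On each compact rectangle in $[0,T)\times\R$, the strong Markov property expresses
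$p$ as the mean of its own values at the exit point. The interior Schauder
estimates \cite{Friedman} involve only the supremum of the boundary data. By a
monotone class argument, they extend from continuous to bounded Borel data. Hence
$p$ is of class $C^{1,2}$ for $s<T$. It also has linear growth in $z$.

By the Markov property, we may check Definition \ref{defeq} with $\hat X(t)=z$ and
$v$ both constant. Put $d=v-\varphi(t,z)$. Since $\varphi$ is continuous at $(t,z)$,
we have $\E\Delta^2=\eps d^2+o(\eps)$, and the first term of \eqref{split} is
\[
\eps\big(f(t,t,v)-f(t,t,\varphi(t,z))\big)+o(\eps).
\]
For $s$ near $t$ and all $x$, we have $|p(s,x)-p(s,z)|\le C|x-z|$. As $\E\Delta=0$,
\[
\big|\E[\Phi'(\hat X(T))\Delta]\big|
=\big|\E\big[\big(p(t+\eps,\hat X(t+\eps))-p(t+\eps,z)\big)\Delta\big]\big|
\le C\eps|d|+o(\eps).
\]
If $d=0$, the first two terms of \eqref{split} are thus $o(\eps)$, and the third is
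nonnegative. If $d\neq0$, they are $O(\eps)$. In that case, for every $M$,
condition \eqref{infinite} provides $\eta>0$ such that, for small $\eps$,
\[
\E\,R(\hat X(T),\Delta)=\E\,b(t+\eps,\hat X(t+\eps),\Delta)
\ge M\,\E\big[\Delta^2\mathbf 1_{\{|\Delta|\le\eta,\ |\hat X(t+\eps)-z|\le1\}}\big]
=M\eps d^2+o(\eps).
\]
Hence $\mathbf D^\eps/\eps\to+\infty$. In both cases the equilibrium inequality
holds.

By Lemma \ref{upper}, condition \eqref{infinite} is impossible for a tame cost.
Finally, the function \eqref{rep} satisfies
\[
\theta^t(s,z+h,z)+\theta^t(s,z-h,z)-2\theta^t(s,z,z)
=\lambda(t)\big(b(s,z,h)+b(s,z,-h)\big),
\]
so it is not twice differentiable in $x$ at any point with $x=z$ and $s<T$.
\end{proof}

\begin{remark}\label{converse}
Suppose that $\varphi$ is regular and that \eqref{IPDE} has a classical solution.
Then $\lambda(t)p(s,z)=\theta^t_x(s,z,z)$ and $Z=p_z\varphi$. So \eqref{FOC} is the
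first-order condition for the minimum of \eqref{H} along the state process, and it
is equivalent to minimality when $f(t,t,\cdot)$ is convex. The growth assumption
(ii) of \cite[Theorem 4.3]{Alia}, read at $s=T$, forces $\Phi''(x)\le C(1+x^2)$ and
hence $\Gamma<\infty$ everywhere. Under that assumption, Theorem \ref{main}(a)
supplies the missing necessary condition for the model \eqref{model}.
\end{remark}

\section{Three sharp thresholds}\label{examples}

\subsection{Power costs}

\begin{theorem}\label{power}
Let $\Phi(x)=|x|^q$ with $1\le q\le2$.

\textbf{(i)} If $q>2-\gamma$, then $\Phi$ is tame, and $\Gamma(s,x)\le C(T-s)^{q/2-1}$.

\textbf{(ii)} If $q\le2-\gamma$, then $\Phi$ is wild. If moreover $q>1$, then for
every regular $\varphi_0$ and every $T_0<T$ there is a regular equilibrium strategy
equal to $\varphi_0$ on $[0,T_0]\times\R$.
\end{theorem}

\begin{proof}
The case $q=2$ is clear, and the case $q=1$ is contained in Theorem \ref{kink}
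below. So let $\nu=2-q\in(0,1)$. Then $\Phi''(x)=c|x|^{-\nu}$.

(i) Here $\nu<\gamma$. By the scaling and symmetry of $w$,
\[
|x|^{-\nu}=c\int_0^\infty r^{(\gamma-\nu)/2-1}w(r,x)\,dr .
\]
Lemma \ref{barrier}(i) gives, for any control starting from $(s,x)$,
\[
\E|X(T)|^{-\nu}\le C\int_0^\infty r^{(\gamma-\nu)/2-1}(r+T-s)^{-\gamma/2}dr
=C(T-s)^{-\nu/2}.
\]

(ii) Here $\nu\ge\gamma$. Choose $T_1\in(T_0,T)$. Let $\varphi$ equal $\varphi_0$ for
$s\le T_0$ and $\varphi^*(T-s,x)$ for $T_1\le s<T$. In between, take a convex
combination of the two with weights affine in $s$. Put $\varphi(T,\cdot)=\alpha$.
This strategy is regular.

Fix a compact $K\subset[0,T)\times\R$, and choose $r_0>0$ such that $T-r_0$ is later
than $T_1$ and than all times in $K$. Write $X=X^{s,z}$ with $(s,z)\in K$. By
Chebyshev's inequality and the positivity of $w$, we have $\E\,w(r_0,X(T-r_0))\ge c$
uniformly on $K$. Lemma \ref{barrier}(ii) then gives
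\[
\E\,w(r,X(T-r))\ge c\qquad\text{for }0<r\le r_0 .
\]
For $h^2\le r\le r_0$, Jensen's inequality and the upper bound in (F2) give
\[
\E_{T-r}\Big[\frac{r^{-\gamma/2}}{r+h^2+X(T)^2}\Big]
\ge\frac{r^{-\gamma/2}}{(2+\beta^2)r+X(T-r)^2}\ge\frac cr\,w(r,X(T-r)).
\]
Since $a^{-\gamma/2}=c\int_0^\infty r^{-\gamma/2}(r+a)^{-1}dr$ for $a>0$, integration
over $r\in[h^2,r_0]$ yields
\[
\E\big[(h^2+X(T)^2)^{-\gamma/2}\big]\ge c\log(r_0/h^2).
\]
By Taylor's formula,
\[
R(x,h)\ge ch^2(h^2+x^2)^{-\nu/2}\ge ch^2\big((h^2+x^2)^{-\gamma/2}-1\big).
\]
So \eqref{infinite} holds, and Proposition \ref{crit} applies.
\end{proof}

\begin{remark}
The threshold $2-\gamma$ tends to $1$ as $\beta/\alpha\to1$, by (F2). It tends to $2$
as $\beta/\alpha\to\infty$, by \cite{AZ}. Thus for each $q\in(1,2)$, under (H3),
widening the control set turns a unique equilibrium into a dense set of them.

The threshold is the same for the shortfall cost $((K-x)^+)^q$. Indeed, take $K=0$.
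The function $\Gamma$ is monotone and subadditive in $\Phi''$. By symmetry, its value
at $(s,0)$ for $((-x)^+)^q$ lies between one half of its value for $|x|^q$ and that
value. By (F1), tameness can be tested on the line $x=0$.
\end{remark}

\subsection{Kinks and continuous strategies}

The strategies of Theorem \ref{power}(ii) are not required to be continuous at time
$T$, whereas \cite{Alia} works with continuous ones. At a kink, continuity does not
help. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and strictly
increasing, with $\omega(0)=0$. Let $\mathcal S_\omega$ be the set of strategies that
are continuous on $[0,T]\times\R$ and satisfy
$|\varphi(s,x)-\varphi(s,x')|\le C\omega(|x-x'|)$ for some $C$.

\begin{theorem}\label{kink}
\textbf{(i)} Suppose that $\int_0^1\omega(r)\,dr/r<\infty$. Then every equilibrium
strategy in $\mathcal S_\omega$ satisfies \eqref{FOC} on $(0,T)$. Under (H3), the
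constant $\alpha$ is the only one.

\textbf{(ii)} Suppose that $\int_0^1\omega(r)\,dr/r=\infty$ and that $\Phi$ is not
differentiable at some point $x_*$. Then $\Phi$ is wild, and every uniformly
continuous map $[0,T]\times\R\to U$ is a uniform limit of equilibrium strategies in
$\mathcal S_\omega$ that are $C^\infty$ except at the single point $(T,x_*)$.
\end{theorem}

\begin{proof}
(i) For a smooth $U$-valued coefficient with a given Dini modulus in $x$, the
transition density from $(s,z)$ to time $T$ is at most $CN_{C(T-s)}(\cdot-z)$. Here
$C$ depends only on $\alpha,\beta,T$ and the modulus \cite{DKL}. Mollifying
$\varphi\in\mathcal S_\omega$ preserves its modulus, and the laws of the
corresponding diffusions converge \cite[Chapter 11]{SV}. So the same bound holds for
$\varphi$.

Since $R\ge0$, formula \eqref{Taylor} now gives $b(s,z,h)\le Ch^2$ for $|h|\le1$,
locally uniformly in $(s,z)\in[0,T)\times\R$. This is \eqref{B}, and Proposition
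\ref{nec} gives \eqref{FOC}. Under (H3), Lemma \ref{uniq}(i) shows that the state is
$x_0+\alpha W$ and that $\varphi=\alpha$ along it. By continuity,
$\varphi\equiv\alpha$.

(ii) We may take $x_*=0$. It suffices to approximate a smooth $U$-valued
$\varphi_0$ with bounded derivatives that equals a constant $\sigma\in(\alpha,\beta)$
on $Q=[T-l^2,T]\times[-3l,3l]$, for some small $l>0$.

\emph{Step 1: the strategy.} We prescribe a solution of the forward equation that
blows up at $(T,0)$, and we recover the coefficient from it by Dupire's formula
\cite{Dupire}. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/4]$ and to
$0$ on $[1,\infty)$. Put $\omega_j=\omega(2^{-j})$, so that $\sum\omega_j=\infty$, and
put $\rho=(T-s+x^2)^{1/2}$. For a large integer $j_0$ and $\rho>0$, define
\[
V(s,x)=\tfrac12\big(x^2-\sigma^2(T-s)\big)
\exp\Big(\sum_{j\ge j_0}\omega_j\chi(4^j\rho^2)\Big),\qquad
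m=V_{xx},\qquad a=\frac{2V_s}{V_{xx}} .
\]
Where $\rho\ge2^{-j_0}$, we have $m=1$ and $a=\sigma^2$. Where
$2^{-j-1}\le\rho\le2^{-j}$ with $j\ge j_0$,
\[
V=M_j4^{-j}H\big(\omega_j;4^j(T-s),2^jx\big),\qquad
H(\eta;r,y):=\tfrac12(y^2-\sigma^2r)\,e^{\eta\chi(r+y^2)},
\]
with $M_j=\exp\sum_{j_0\le i<j}\omega_i$. The function $H$ is smooth, and at $\eta=0$
it satisfies $H_{yy}=1$ and $-2H_r=\sigma^2$. So in this region
\[
m=M_j(1+O(\omega_j)),\qquad a=\sigma^2+O(\omega_j),\qquad a_x=O(2^j\omega_j),
\]
with constants independent of $j$ and $j_0$. In particular $m>0$ for large $j_0$, and
$m\to\infty$ as $\rho\to0$.

Take $j_0$ large, with $2^{-j_0}<l$. Let $\varphi=\sqrt a$ on $Q\setminus\{(T,0)\}$
and $\varphi=\varphi_0$ elsewhere. Then $\varphi$ is $U$-valued, continuous, smooth
except at $(T,0)$, and within $C\omega_{j_0}$ of $\varphi_0$. Differentiating
$V_s=\frac12am$ twice in $x$ gives
\begin{equation}\label{forward}
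m_s=\tfrac12(\varphi^2m)_{xx}\qquad\text{on }Q\setminus\{(T,0)\}.
\end{equation}

The difference $\psi=\varphi-\varphi_0$ satisfies $|\psi|\le C\omega(\rho)$ and
$|\psi_x|\le C\omega(\rho)/\rho$. Let $|x-x'|=d$. If $\rho\ge d$ on the segment from
$(s,x)$ to $(s,x')$, the second bound and the concavity of $\omega$ give
$|\psi(s,x)-\psi(s,x')|\le C\omega(d)$. Otherwise $\rho\le2d$ at both ends, and the
first bound gives the same estimate. Hence $\varphi\in\mathcal S_\omega$.

\emph{Step 2: the law of the terminal state.} For $s<r<T$, the variable $X^{s,z}(r)$
has a positive and jointly continuous density $P(s,z;r,y)$, which solves the forward
equation in $(r,y)$; see \cite{Friedman}. Fix a compact $K\subset[0,T)\times\R$ and a
time $s_1\in(T-l^2,T)$ later than all times in $K$. The bounds below are uniform in
$(s,z)\in K$.

We have $P\ge c$ for $r=s_1$ and $|y|\le3l$. For $r\ge s_1$ and $l\le|y|\le3l$, the
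forward equation is the heat equation. The maximum principle gives there
\[
P\ge c\,\exp\Big(-\frac{\sigma^2\pi^2(r-s_1)}{8l^2}\Big)\cos\frac{\pi(|y|-2l)}{2l}.
\]
So $P$ is bounded below on $\{s_1\le r<T,\ |y|=2l\}$, where $m=1$. Also $m(s_1,\cdot)$
is bounded. By \eqref{forward} and the comparison principle on
$[s_1,T']\times[-2l,2l]$, for each $T'<T$, we get $P\ge cm$ on
$[s_1,T)\times[-2l,2l]$. Let $r\uparrow T$. For small $h$ and every closed interval
$I\subset[-|h|/2,|h|/2]$, we obtain
\[
\PP\big(X^{s,z}(T)\in I\big)\ge c\,|I|\inf_{0<\rho\le|h|}m .
\]

\emph{Step 3: conclusion.} Let $k>0$ be the jump of $\Phi'$ at $0$. Since
$\Phi(x)-kx^+$ is convex, $R(x,h)\ge k|h|/2$ whenever $x$ lies between $-h/2$ and
$-h/4$. By Step 2,
\[
b(s,z,h)\ge c\,h^2\inf_{0<\rho\le|h|}m .
\]
So \eqref{infinite} holds, and Proposition \ref{crit} applies.
\end{proof}

\subsection{Smoothness and growth of the cost}

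\begin{theorem}\label{smooth}
\textbf{(i)} If $\Phi'$ is locally absolutely continuous and $\Phi''(x)\le Ce^{Cx^2}$
a.e., then $\Phi$ is tame.

\textbf{(ii)} For every $\kappa>2$ there is a wild, convex, Lipschitz cost of class
$C^\infty$ with $\Phi''(x)\le Ce^{|x|^\kappa}$.

\textbf{(iii)} There is a wild convex cost whose second derivative is
$2\pi$-periodic and belongs to $L^p(0,2\pi)$ for every $p<\infty$.
\end{theorem}

\begin{proof}
(i) For any control starting from $(s,0)$,
$\PP(|X(T)|>y)\le2\exp(-y^2/(2\beta^2(T-s)))$. So $\Gamma(s,0)<\infty$ when $T-s$ is
small.

(ii) Put $\delta_j=\exp(-j^\kappa)$, and choose $\Phi$ with
\[
\Phi''(x)=\sum_{j\ge1}2^{-j}N_{\delta_j}(x-j).
\]
The total mass is $1$, so $\Phi$ is Lipschitz. On $\{|y|\ge1\}$, each derivative of
$N_\delta(y)$ is bounded uniformly in $\delta\le1$. So $\Phi$ is smooth, and
$\Phi''(x)\le C\exp(\frac12(|x|+1)^\kappa)\le Ce^{|x|^\kappa}$.

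By (F2), there is $\eta\in(0,1)$ with $w(\eta,\cdot)\le CN_{1+\alpha^2}$. After
scaling,
\[
g_{\delta_j}(x)\ge2^{-j}N_{(1+\alpha^2)\delta_j}(x-j)
\ge c\,2^{-j}\delta_j^{(\gamma-1)/2}\,w(\eta\delta_j,x-j).
\]
Fix $(s,x)$ and let $j$ be large. Apply Lemma \ref{barrier}(ii) to $X-j$, with
$S=T-(1-\eta)\delta_j$ and $r=\eta\delta_j$. Together with the lower bound in (F2),
this gives
\[
\Gamma_{\delta_j}(s,x)\ge c\,2^{-j}\delta_j^{(\gamma-1)/2}w(S-s,x-j)
\ge c\exp\Big(\frac{1-\gamma}2j^\kappa-Cj^2\Big).
\]
The right side tends to infinity, because $\gamma<1$ and $\kappa>2$.

(iii) Start from any point and use the control $\alpha$ on $[0,L]$. On $(L,L+1]$, use
$\alpha$ if $\cos X(L)\ge0$ and $\beta$ otherwise. Then
\[
\E\cos X(L+1)=e^{-\alpha^2/2}\,\E(\cos X(L))^+-e^{-\beta^2/2}\,\E(\cos X(L))^- .
\]
As $L\to\infty$, this tends to $(e^{-\alpha^2/2}-e^{-\beta^2/2})/\pi>0$, uniformly in
the starting point. Fix $L$ and $c_0>0$ such that it is always at least $2c_0$. By
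scaling, a period of length $(L+1)n^{-2}$ suffices to reach $\E\cos(nX)\ge2c_0$ from
any point.

Choose an integer $M\ge2$ with $\beta\sqrt{2(L+1)}\le c_0M$. Put $n_j=M^j$ and
\[
\Phi''(x)=\Big|\sum_{j\ge1}j^{-1}\cos(n_jx)\Big| .
\]
A lacunary series with square summable coefficients converges in every $L^p$,
$p<\infty$ \cite[Chapter V, Section 8]{Zygmund}. So $\Phi$ has the stated regularity
and satisfies (H2).

Put $s_j=T-(L+1)\sum_{i\ge j}n_i^{-2}$. Given $(s,x)$, choose $j_0$ with
$s_{j_0}\ge s$, and let $k\ge j_0$. On each $(s_j,s_{j+1}]$ with $j_0\le j\le k$, use
the above control at frequency $n_j$. Elsewhere use $\alpha$. For $j_0\le j\le k$,
\[
\E\cos(n_jX(T))\ge2c_0-n_j\beta\sqrt{T-s_{j+1}}\ge c_0 .
\]
Put $\delta=T-s_{k+1}$. For $j>k$,
\[
|\E\cos(n_jX(T))|\le e^{-\alpha^2n_j^2\delta/2}\le e^{-\alpha^2M^{2(j-k-1)}/2},
\]
and the sum of these bounds does not depend on $k$. Therefore
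\[
\Gamma_\delta(s,x)\ge\sum_{j\ge1}j^{-1}\E\cos(n_jX(T))
\ge c_0\sum_{j=j_0}^kj^{-1}-j_0-C .
\]
Letting $k\to\infty$ gives $\Gamma(s,x)=\infty$.
\end{proof}

\begin{remark}
Take the cost of (ii) and assume (H3). For $\varphi\equiv\alpha$, the function
\[
\theta^t(s,x,z)=\lambda(t)\,(\Phi*N_{\alpha^2(T-s)})(x)+\int_s^Tf(t,r,\alpha)\,dr
\]
solves \eqref{IPDE}, is of class $C^{1,2,2}$ up to $s=T$, and satisfies the minimum
condition. It meets every hypothesis of \cite[Theorem 4.3]{Alia} except the growth
bound on $\theta^t_{xx}$, in place of which we have
$0\le\theta^t_{xx}\le C(T-s)^{-1/2}$. With the original bound the equilibrium is
unique, by Remark \ref{converse} and Theorem \ref{main}(a). With this slightly weaker
one, equilibriums can be dense.
\end{remark}

\section{Conclusion and future work}

Under the standing assumptions of \cite{Alia}, neither the minimum condition nor the
classical solvability of the PDE is necessary for an open-loop equilibrium. This is
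so even in dimension one, with uniform ellipticity, convex costs and continuous
strategies. For the model \eqref{model} under (H1)--(H3), the function $\Gamma$ decides
between a unique equilibrium and a dense set of them. The following questions remain.

\begin{description}
\item[(i)] For a general wild cost, our equilibrium controls depend on the past. We
obtained feedback strategies for power costs and for kinks. Can they be obtained for
every wild cost?

\item[(ii)] Does the dichotomy extend to state-dependent coefficients, to jumps, and
to several dimensions?

\item[(iii)] Convexity gives the remainder $R$ a sign. For nonconvex costs,
concentration could make spikes very profitable instead. What then replaces $\Gamma$?
\end{description}

\end{document}
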